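# Which Distance Functions Allow Interactive Mining with Few Questions?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive query finds a user's favorite among $n$ tuples by showing pairs of tuples and asking which one is better. For datasets with ordered and unordered attributes, Wang and Wong model the user by the Euclidean distance to a hidden expected point. They show that $O(\log n)$ questions suffice when there is one attribute of each kind. In this paper, we ask which distance functions admit such a guarantee.

We answer this for every known convex function of the unordered attributes, when the ordered attributes add a known penalty. The data are real-valued, and the user answers without errors or ties. Apart from affine functions, only two behaviors occur. If the function is polyhedral, or is one-dimensional up to a linear term, the worst-case number of questions is $\Theta(\log n)$. For every other convex function it is exactly $n-1$, the cost of a linear scan. For norms, the same dichotomy holds without ordered attributes. We then study the Manhattan distance with $d$ unordered attributes. A randomized algorithm asks $2^{O(d)}\log n+2^{O(d^2\log d)}$ questions in expectation. With at least one ordered attribute, both terms are nearly necessary: the coefficient of $\log n$ must be $2^{\Omega(d)}$, and some datasets of $2^{\Omega(d^2)}$ tuples require a full scan.

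## 1 INTRODUCTION

Suppose that Alice is looking for an apartment. Like every tenant, she wants a low rent, so rent is an *ordered* attribute. The floor and the area are *unordered* attributes, since her ideal values need not be anyone else's. Wang and Wong [12] represent these ideal values by an *expected point* and let Alice rank the tuples by their Euclidean distance to it. Their problem, called IOU, is to find her favorite tuple with few questions, each comparing two tuples of the dataset.

With one ordered and one unordered attribute, their algorithm *DI* asks $O(\log n)$ questions. In general, their algorithm *EDI* asks $O(c\log n)$ questions, where $c$ counts restarts and is treated as a small constant.

The Euclidean distance is a modeling choice. Alice might instead add up her deviations, look only at the worst one, or mind a small apartment more than a large one. It is therefore natural to ask: *for which distance functions can the favorite always be found with $O(\log n)$ questions?* To our knowledge, this question has not been studied. It turns out that the special case solved by *DI* is essentially the only curved convex case with a positive answer.

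**Contributions.** Let $d$ be the number of unordered attributes and let $\phi$ be a known convex function that measures the deviation on them. All results concern the exact favorite, worst-case real-valued data, and error-free answers without ties.

- We classify every non-affine $\phi$ when the ordered attributes contribute an additive penalty. The number of questions is $\Theta(\log n)$ if $\phi$ is polyhedral or one-dimensional, and exactly $n-1$ otherwise (Theorem 5.3). The constants depend on $\phi$. If the expected point is confined to the bounding box of the data, at least $n-3$ questions are still needed in the hard case.
- We show that without ordered attributes, a norm needs $\Theta(\log n)$ questions if its unit ball is a polytope, and exactly $n-1$ otherwise (Theorem 5.4).
- For the Manhattan distance with $d\ge2$, we give a randomized algorithm that asks $O(d\,4^d\log n)+2^{O(d^2\log d)}$ questions in expectation, for any number of ordered attributes. With at least one ordered attribute, $\Omega(2^d\log n/d)$ questions are needed for $n\ge 2^{d-1}$, and $n-1$ are needed for $n\le 2^{\lfloor (d-1)^2/4\rfloor}$ (Theorem 6.4).

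Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats the two special families of functions, and Section 5 treats all the others. Section 6 studies the Manhattan distance, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 Interactive Queries

Xie et al. [13] and Wang and Wong [12] find the exact favorite with $O(\log n)$ questions when the preference has one free parameter. With more parameters, the logarithmic guarantees that we know of rest on an extra assumption. Jamieson and Nowak [9] average over a uniformly random ranking. Haghiri et al. [6] assume expansion conditions on the metric. Zhang et al. [14] return an approximate favorite for a linear utility. Cohen-Addad et al. [2] optimize a linear function exactly with $O(k\log k\log n)$ comparisons, where the conic dimension $k$ is bounded through the precision of the data. Our upper bounds are exact and assume nothing about precision, margin or distribution.

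In social choice, Escoffier et al. [5] show that at most $2^d$ candidates can be ranked last under the $\ell_1$ norm, and at most $2d$ under $\ell_\infty$. Their argument is the source of observation (3) below. They do not consider the number of questions.

### 2.2 Learning from Comparisons

The closest work is that of Kane et al. [10]. They show that classification with comparison queries takes logarithmically many queries if the *inference dimension* is finite, and linearly many otherwise. They also show that it is infinite for halfspaces in $\mathbb R^3$. A gap between logarithmic and linear cost is thus to be expected, and a linear lower bound for the Euclidean distance is a short step from their construction. Our contribution is to decide on which side every convex distance function falls, and to bound the cost of the Manhattan distance from both sides.

We borrow three ideas from [10]: hard instances in which a single item moves, a symmetrization argument (Lemma 4.4), and a subset-sum count (Lemma 6.1). Our stars are an analogue of the star number of Hanneke and Yang [7]. Alternating between a majority prediction and a short test goes back at least to Hegedűs [8], and a related scheme appears in [2]. Alon et al. [1] use strong majorities to predict rankings. The pivot selection in Lemma 6.1 follows Erdős and Rado [3].

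## 3 PROBLEM DEFINITION

### 3.1 Terminologies

A tuple $p$ in a dataset $D$ has $d_o$ ordered attributes and $d$ unordered attributes. (Our $d$ is the $d_u$ of [12].) The unordered values form a vector $u_p\in\mathbb R^d$. All users agree on the ordered attributes, so these contribute a known *penalty* $a_p$. A user is an expected point $e\in\mathbb R^d$ and prefers tuples with smaller values of

$$f_e(p)=a_p+\phi(e-u_p),\tag{1}$$

where $\phi:\mathbb R^d\to\mathbb R$ is a known convex function.

For $1\le r<\infty$, the $r$-th power of the $\ell_r$ distance over all attributes has this form, with $\phi(x)=\sum_i|x[i]|^r$. The model of [12] is $r=2$. If $d_o\ge1$, we allow arbitrary real penalties, since adding a common constant changes no answer. If $d_o=0$, all penalties are zero.

We call $\phi$ *polyhedral* if it is the maximum of finitely many affine functions. We call it *one-dimensional* if $\phi(x)=h(v\cdot x)+w\cdot x$ for some vectors $v,w$ and some convex $h:\mathbb R\to\mathbb R$.

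### 3.2 Interactive Framework

An algorithm knows $D$ and $\phi$, but not $e$. A question presents two tuples of $D$, and the user picks the one with the smaller value. We consider users for whom no two tuples tie, so every user has a *ranking* of $D$, best tuple first. An algorithm may be randomized, but it must always return the favorite. We count only questions, not running time.

**Problem 1.** *Determine $Q_\phi(n)$, the least $T$ such that every dataset of at most $n$ tuples has an algorithm that asks each user at most $T$ questions in expectation.*

We write $Q^0_\phi(n)$ for the same quantity when $d_o=0$. A linear scan gives $Q^0_\phi(n)\le Q_\phi(n)\le n-1$.

### 3.3 Lower Bound

**Theorem 3.1.** *If $\phi$ is not affine, then $Q_\phi(n)\ge\log_2 n$. If $\phi$ is a norm, then $Q^0_\phi(n)\ge\log_2 n$.*

*Proof.* It suffices to find $n$ tuples each of which is some user's favorite, since a binary tree with $n$ leaves has average depth at least $\log_2 n$.

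Choose a line on which $h(t)=\phi(x+tv)$ is not affine. Choose $c$ strictly between two slopes of $h$, avoiding the countably many slopes of segments in its graph. Then $h(t)-ct$ has a unique minimizer $t_0$. Let $u_j=jv$ and $a_j=cj$. The user $x+(t_0+i)v$ strictly prefers tuple $i$ to all others. A small perturbation of the penalties removes any other ties. For a norm, take $u_j=jv$ with $v\neq0$ and the users $(i+\frac13)v$. □

Stronger lower bounds come from the following configuration.

**Definition 3.2 (Star).** Functions $g_1,\dots,g_m$ on $\mathbb R^d$ form a *star* if there are points $e_1,\dots,e_m$ such that, for every $i$:

- $g_i(e_i)<g_j(e_i)$ for all $j\ne i$;
- the values $g_j(e_i)$ with $j\ne i$ strictly increase with $j$.

Tuples $p_1,\dots,p_m$ form a star if the functions $e\mapsto f_e(p_j)$ do. Note that a subsequence of a star is a star.

*Example 3.3.* Let $\phi(x)=|x|$ and place three tuples with zero penalties at $0$, $1$ and $-2$. The users at $0$, $1$ and $-2$ have the rankings $(p_1,p_2,p_3)$, $(p_2,p_1,p_3)$ and $(p_3,p_1,p_2)$. So the tuples form a star.

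**Lemma 3.4.** *On a star of $n$ tuples, every algorithm asks user $e_1$ at least $n-1$ questions.*

*Proof.* If a run asks fewer, some $p_i$ with $i>1$ never loses a comparison. User $e_i$ would then have given the same answers, but has a different favorite. □

In [12], the expected point lies in the bounding box of the data. Our upper bounds remain valid under this restriction. Each of our lower bounds uses finitely many users, so two extra tuples can enlarge the box to contain them. Place these at $R(1,\dots,1)$ and $-R^2(1,\dots,1)$ for a large $R$, with large and well-separated penalties if $d_o\ge1$. All the users in question rank them last and in the same order. The lower bounds therefore hold with $n-2$ in place of $n$.

### 3.4 Problem Characteristics

We use standard facts about a finite convex function [11, Theorems 24.7, 25.1 and 25.5]. It is differentiable on a dense set, its gradient is continuous on that set, and its gradients are locally bounded. It is differentiable at a point exactly when it has a unique subgradient there.

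It follows that on any open set $O$, the function $\phi$ is the supremum of its tangent planes at the points of $O$ where it is differentiable. Let $W_\phi$ be the set of all gradients of $\phi$.

**Lemma 3.5.** *If $W_\phi$ is finite, then $\phi$ is polyhedral. If $W_\phi$ lies on a line, then $\phi$ is one-dimensional.*

*Proof.* Tangent planes with equal gradients coincide, which gives the first claim. If $W_\phi\subseteq w+\mathbb Rv$, then $\phi(x)-w\cdot x$ is a supremum of affine functions of $v\cdot x$. □

## 4 SPECIAL CASES

### 4.1 One-Dimensional Functions

The binary search of *DI* [12] extends directly.

**Theorem 4.1.** *If $\phi$ is one-dimensional, then $Q_\phi(n)\le\lceil\log_2 n\rceil$.*

*Proof.* Let $t=v\cdot e$. The difference $f_e(p)-f_e(q)$ is a constant plus $h(t-v\cdot u_p)-h(t-v\cdot u_q)$, which is monotone in $t$ by convexity. Hence the values of $t$ at which a given tuple is the strict favorite form an interval, and these intervals are disjoint. Comparing the tuples of two consecutive nonempty intervals tells on which side the user's interval lies. Binary search finishes the proof. □

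### 4.2 Polyhedral Functions: Algorithm PS

We present algorithm *PS* (Predict and Split) for the more general form

$$f_e(p)=\max_{w\in W}\,(c_{p,w}+w\cdot e).\tag{2}$$

Here $W\subset\mathbb R^d$ is a set of $F\ge2$ *slopes*, and the *scores* $c_{p,w}$ are known reals. This covers (1) for non-affine polyhedral $\phi$. It also covers the $\ell_\infty$ distance over all attributes.

A ranking is determined by the signs of at most $(nF)^2$ affine functions of $e$, so there are at most $(nF)^{O(d)}$ rankings. Fix one user for each ranking. We may assume that the true user is one of them. A small perturbation of the scores preserves their rankings, so we also assume that for each $w$ the scores of different tuples are distinct.

A slope is *active* for $p$ if it attains the maximum in (2). We repeatedly use the following observation.

$$\text{If $w$ is active for $p$ and $c_{q,w}>c_{p,w}$, then the user prefers $p$ to $q$.}\tag{3}$$

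Let $\kappa=\kappa(W)$ be the largest size of a star of functions of the form $\max_{w\in G}(c_w+w\cdot e)$. Each function may have its own scores and its own nonempty set $G\subseteq W$.

**Lemma 4.2.** $\kappa(W)\le 2^F$.

*Proof.* Let $c_{j,w}$ be the scores of a star, with $-\infty$ for unused slopes. Define
$$R_j=\{w: c_{j,w}>c_{j',w}\text{ for all }j'<j\}.$$
For $j<i$, let $w$ be active for $g_j$ at $e_i$. The value $g_j(e_i)$ exceeds $g_{j'}(e_i)$ for all $j'<j$ and for $j'=i$. So $c_{j,w}>c_{j',w}$ for all these $j'$, which gives $w\in R_j\setminus R_i$. Hence the sets $R_j$ are distinct. □

#### 4.2.1 Information Maintenance & Stopping Condition

Algorithm *PS* keeps the set $\mathcal V$ of rankings consistent with the answers so far, a *champion* tuple $b$, and a family of disjoint *groups*.

A group is a nonempty set $C$ of tuples together with a partition of $W$ into *blocks*, such that all slopes of one block sort $C$ in the same order by score. Its *level* is the number of blocks. The *top groups* are those of the highest level present.

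The invariant is that the favorite is $b$ or belongs to a group. Initially, $b$ is arbitrary and $D$ is the only group, with singleton blocks. To *offer* a tuple is to compare it with $b$ and keep the winner as champion. When no group is left, $b$ is returned.

#### 4.2.2 Point Selection

**Predicting.** While some question has each of its answers supported by at least one third of $\mathcal V$, we ask it. Afterwards, every pair is ordered one way by more than two thirds of $\mathcal V$. Any three such majorities share a ranking, so they cannot form a cycle of length three. The majorities therefore define a linear order $\pi$.

**Testing.** A tuple $p\in C$ *leads* a block $G$ if its scores in $G$ exceed those of every tuple of $C$ that precedes it in $\pi$. It is *plain* if it leads at most one block. The *head* of $G$ is the first tuple of $C$ in $\pi$ that leads $G$ and no other block, if there is one.

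For every block that $p$ does not lead, fix a *witness*: an earlier tuple of $C$ with larger scores in that block. To *check* $p$ is to compare it with all its witnesses. If it loses every time, then by (3) all its active slopes lie in blocks that it leads.

If some tuple of $C$ leads no block, the *test* of $C$ checks one such tuple. Otherwise, the test checks all heads. The test *passes* if all answers agree with $\pi$. It involves at most $F^2$ questions and at most $F^2$ tuples.

**Lemma 4.3.** *Suppose that the test of $C$ passes for a user. Then every plain tuple leads exactly one block. Moreover, the head of a block $G$ has an active slope in $G$ and is preferred to every other plain tuple that leads $G$.*

*Proof.* Every tuple has an active slope, so the check of a tuple that leads no block cannot pass. Hence all heads were checked, and the head of $G$ has an active slope in $G$. Any other plain tuple that leads $G$ comes later in $\pi$, so it has larger scores in $G$. Now apply (3). □

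**Splitting.** A group is *settled* if no ranking in $\mathcal V$ begins with one of its plain tuples, other than $b$. By Lemma 4.3, a group is settled once its test has passed and its heads have been offered.

To *split* a settled group, we discard its plain tuples, which preserves the invariant. Each remaining tuple is assigned to one pair $\{G,G'\}$ of blocks that it leads. The tuples assigned to $\{G,G'\}$ are sorted in the order $\pi$ by every slope of $G\cup G'$. They become a new group in which $G$ and $G'$ are merged.

A split thus creates fewer than $F^2$ groups, all one level lower. At level one it creates none. So at most $F^{2F}$ groups are ever created.

**Sweeping.** Testing so many groups one by one is expensive, so we sometimes settle many at once. A *sweep* draws $4\kappa$ top groups independently and uniformly. It sorts all the tuples occurring in their tests by asking the user, offers the best of them, and splits every settled top group. By Lemma 4.2, a sweep asks at most $S=O(\kappa F^3)$ questions, where we take $S\ge2$.

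**Lemma 4.4.** *If the tests of at least half of the top groups would pass, then a sweep splits at least a quarter of the top groups in expectation.*

*Proof.* Draw $4\kappa+1$ top groups $C_1,C_2,\dots$ independently and uniformly. Call an index $i$ *bad* if all of the following hold:

- the test of $C_i$ passes for the true user;
- $C_i$ differs from all the other drawn groups;
- some user $e_i$ has a plain tuple $q_i\in C_i$ as favorite, and agrees with the true user on the order of all test tuples of the other drawn groups.

We claim that at most $\kappa$ indices are bad. For a bad $i$, let $G_i$ be the block that $q_i$ leads and let $s_i$ be its head. Put
$$g_i(e)=\max_{w\in G_i}\,(c_{s_i,w}+w\cdot e).$$
The scores of $q_i$ in $G_i$ are at least those of $s_i$, so $g_i(e)\le f_e(q_i)$ for all $e$.

For another bad index $j$, the test of $C_j$ passes for $e_i$. Lemma 4.3 then gives $g_j(e_i)=f_{e_i}(s_j)$. Since groups are disjoint,
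$$g_i(e_i)\le f_{e_i}(q_i)<f_{e_i}(s_j)=g_j(e_i).$$
Moreover, the values $g_j(e_i)$ with $j\ne i$ are ordered as the true user orders the heads $s_j$. Listed in that order, the functions $g_j$ form a star. This proves the claim.

By symmetry, the last index is bad with probability less than $1/4$. Regard the first $4\kappa$ groups as the sample of the sweep, and suppose that the last group passes its test and is not bad. If it was not sampled, the third condition fails, so it is settled. If it was sampled, every remaining ranking passes its test and each of its heads other than $b$ has lost a comparison, so it is again settled. Hence a uniformly random top group is settled with probability at least $1/2-1/4$. □

#### 4.2.3 Summary

**Algorithm 1:** Algorithm *PS*

```
Input: a dataset D        Output: the user's favorite tuple
1  Initialize V, the champion b, and the single group D
2  while some group is left do
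3      Predict the order π
4      with probability 1/S, sweep
5      otherwise, test a uniformly random top group;
           if the test passes, offer its heads and split it
6  return b
```

**Theorem 4.5.** *For preferences of the form (2), algorithm PS returns the favorite after $O(dF^2\log(nF)+\kappa(W)F^8)$ questions in expectation.*

*Proof.* Correctness follows from the invariant. Each question in line 3, and each failed test, shrinks $\mathcal V$ to at most two thirds of its size. So these events occur at most $B=O(d\log(nF))$ times in total. Apart from line 3, an iteration asks $O(F^2)$ questions in expectation. It remains to count the iterations.

If more than half of the top groups would fail their tests, the iteration produces a failed test with probability at least $1/4$. The expected number of such iterations is at most $4B$.

For the other iterations, let $r$ be the top level and $K\le F^{2F}$ the number of top groups. Define
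$$\Psi=(r-1)(1+2F\ln F)+1+\ln K,$$
with $\Psi=0$ when no group is left. This potential starts at $O(F^3)$ and never increases. Splitting a fraction $x$ of the top groups lowers it by at least $x$, including when $x=1$. By Lemma 4.4, each of these iterations lowers $\Psi$ by at least $1/(4S)$ in expectation. Their expected number is therefore $O(SF^3)=O(\kappa F^6)$. □

**Corollary 4.6.** *For every fixed polyhedral $\phi$, we have $Q_\phi(n)=O(\log n)$.*

Randomness is not needed for this corollary. Without sweeps, every iteration fails a test or splits a group, whichever group is chosen. So there are at most $B+F^{2F}$ iterations.

## 5 GENERAL CASE

We now show that every other convex function admits stars of all sizes.

### 5.1 With Ordered Attributes

There are two constructions, depending on the shape of $W_\phi$. The first places a linear instance, in the spirit of [10], inside a tiny cluster.

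**Lemma 5.1.** *If $W_\phi$ is not covered by finitely many lines, then there are stars of every size $n$.*

*Proof.* We can greedily choose arbitrarily many points of $W_\phi$ with no three collinear. A generic projection to the plane preserves this property. By the Erdős–Szekeres theorem [4], every sufficiently large planar set with no three points collinear contains $n$ points in convex position.

Hence there are gradients $w_i=\nabla\phi(e_i)$, $i=1,\dots,n$, and affine functions $\lambda_j(w)=\alpha_j-w\cdot z_j$ such that $\lambda_j(w_j)=0$ and $\lambda_j(w_i)>0$ for $i\ne j$. After multiplying $\lambda_j$ by $M^j$ for a large $M$, the values $\lambda_j(w_i)$ with $j\ne i$ increase with $j$.

Let $a_j=\varepsilon\alpha_j$ and $u_j=\varepsilon z_j$. Then
$$f_{e_i}(p_j)=\phi(e_i)+\varepsilon\lambda_j(w_i)+o(\varepsilon),$$
so the tuples form a star for small $\varepsilon>0$. □

The second construction handles functions such as $\|x\|_1^2$, which are assembled from finitely many one-dimensional pieces. Each piece alone is easy. The hard users sit where one piece ends.

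**Lemma 5.2.** *If $W_\phi$ is infinite and is covered by finitely many lines, but not by one line, then there are stars of every size $n$.*

*Proof.* One of the covering lines, $\Lambda$, contains infinitely many gradients that lie on no other covering line. Subtracting a linear function from $\phi$ changes (1) only by a penalty and a term common to all tuples. So we may assume that $\Lambda=\mathbb Rv$ for a unit vector $v$.

Choose points $x_1,\dots,x_n$ whose gradients $t_1v,\dots,t_nv$ lie on no other covering line, with $t_1<\dots<t_n$. Choose also $\bar w\in W_\phi\setminus\Lambda$ and a vector $z\perp v$ with $\bar w\cdot z>0$.

Consider the convex function $\psi_i(s)=\phi(x_i+sz)$. By continuity, all gradients near $x_i$ lie on $\Lambda$. Near $x_i$, the function $\phi$ is thus a supremum of affine functions that are constant along $z$, so $\psi_i$ is constant near $0$. The tangent plane with gradient $\bar w$ shows that $\psi_i(s)\to\infty$ as $s\to\infty$. Hence there is $s_i>0$ such that $\psi_i$ is constant on $[0,s_i]$ and strictly increasing on $[s_i,\infty)$.

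For $0<s<s_i$, any subgradient of $\phi$ at $x_i+sz$ is orthogonal to $z$. Its supporting plane therefore also touches $\phi$ at $x_i$, so the subgradient equals $t_iv$. Thus $\phi$ is differentiable at $x_i+sz$ with gradient $t_iv$.

Choose $\eta>0$ with $n\eta<\min_i s_i$. Choose $M$ so large that, for every $i$, the positive numbers $M^j(t_i-t_j)$ with $j<i$ increase with $j$. Set
$$u_j=-j\eta z-\varepsilon M^jv,\qquad a_j=-\varepsilon M^jt_j,\qquad e_i=x_i+\big(s_i-(i+\tfrac12)\eta\big)z .$$

At $\varepsilon=0$ we have $f_{e_i}(p_j)=\psi_i\big(s_i+(j-i-\frac12)\eta\big)$. So $p_1,\dots,p_i$ tie for the first place, and $p_{i+1},\dots,p_n$ follow in strictly increasing order. The strict inequalities persist for small $\varepsilon>0$. For $j\le i$,
$$f_{e_i}(p_j)=\phi(x_i)+\varepsilon M^j(t_i-t_j)+o(\varepsilon).$$
The tie is therefore broken in the order $p_i,p_1,\dots,p_{i-1}$, and the tuples form a star. □

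**Theorem 5.3.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and not affine. If $\phi$ is polyhedral or one-dimensional, then $Q_\phi(n)=\Theta(\log n)$, with constants depending on $\phi$. Otherwise, $Q_\phi(n)=n-1$ for every $n$.*

*Proof.* The first statement combines Theorem 3.1, Theorem 4.1 and Corollary 4.6. In the remaining case, $W_\phi$ is infinite and not collinear by Lemma 3.5. So Lemma 5.1 or Lemma 5.2 gives a star of size $n$, and Lemma 3.4 applies. □

### 5.2 Without Ordered Attributes

Both constructions above use penalties. For norms, we can use widely separated scales instead.

**Theorem 5.4.** *Let $\phi$ be a norm on $\mathbb R^d$. If its unit ball is a polytope, then $Q^0_\phi(n)=\Theta(\log n)$. Otherwise, $Q^0_\phi(n)=n-1$ for every $n$.*

*Proof.* The first statement follows from Theorem 3.1 and Corollary 4.6. Otherwise, $W_\phi$ is an infinite subset of the dual unit sphere. Let $w_*$ be an accumulation point of it.

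We build a star $u_1,\dots,u_i$ with users $e_1,\dots,e_i$ and maintain $w_*\cdot u_1>\dots>w_*\cdot u_i$. The case $i=1$ is trivial.

To extend the star, choose a gradient $w=\nabla\phi(x)\ne\pm w_*$ so close to $w_*$ that $w\cdot u_1>\dots>w\cdot u_i$. Both $w$ and $w_*$ have dual norm one, so they are linearly independent. Choose $z$ with $w\cdot z>0>w_*\cdot z$ and put $u_{i+1}=Tz$. For large $T$, the users $e_1,\dots,e_i$ rank the new tuple last, and
$$w\cdot u_{i+1}>w\cdot u_1,\qquad w_*\cdot u_{i+1}<w_*\cdot u_i .$$
As $R\to\infty$, we have $\phi(Rx-u_j)=R\phi(x)-w\cdot u_j+o(1)$. So for large $R$, the user $e_{i+1}=Rx$ ranks the new tuple first and the others by index. Lemma 3.4 completes the proof. □

### 5.3 Summary

Theorems 3.1, 4.1, 4.5 and 5.4 settle all Minkowski distances.

**Corollary 5.5.** *Consider the $\ell_r$ distance, $1\le r\le\infty$, over any number of ordered attributes and a fixed number $d\ge1$ of unordered attributes. The worst-case number of questions is $\Theta(\log n)$ if $d=1$ or $r\in\{1,\infty\}$, and $n-1$ otherwise.*

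In particular, for $d\ge2$, the factor $c$ in the $O(c\log n)$ bound of *EDI* [12] must be $\Omega(n/\log n)$ on some inputs.

*Example 5.6.* Let $\phi(x)=\|x\|_1^2$ with $d\ge2$. Without ordered attributes, it gives the same rankings as the $\ell_1$ norm, so $Q^0_\phi(n)=\Theta(\log n)$. It is neither polyhedral nor one-dimensional, so $Q_\phi(n)=n-1$. Thus a single attribute on which all users agree can raise the cost exponentially.

## 6 THE MANHATTAN DISTANCE

The Manhattan distance has the $F=2^d$ slopes $W=\{-1,1\}^d$, so Lemma 4.2 gives only a doubly exponential bound on stars. We show that the largest star has size $2^{d^{2+o(1)}}$. Full proofs are in Appendix A.

**Lemma 6.1.** *If $W\subseteq\{-N,\dots,N\}^d$ and $|W|=F$, then $\kappa(W)\le(2F)^{O(d\log(2dN))}$.*

*Proof Sketch.* We repeatedly pick a function that has the same active slope for many later users, losing a factor $O(F^2)$ each time. The slope can always be chosen outside a zonotope generated by the earlier choices. For integer slopes, this can happen only $O(d\log(2dN))$ times. □

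**Lemma 6.2.** *For the Manhattan distance with penalties, a star of $m$ tuples in dimension $d$ yields a star of $2^dm$ tuples in dimension $d+2$.*

*Proof Sketch.* We put one copy of the star in each orthant, at rapidly growing scales. One new attribute moves all earlier copies into the gap behind the user's favorite and sorts each of them. The other sorts each later copy. □

**Lemma 6.3.** *If $\phi$ is a norm whose unit ball is a polytope with $2k\ge4$ facets, then $Q_\phi(n)\ge\frac{k-1}{4}\lfloor\log_k n\rfloor$.*

*Proof Sketch.* We nest stars of size $k$, so that finding the favorite amounts to guessing a word letter by letter. Each question is worth at most two wrong guesses. □

**Theorem 6.4.** *Let $\phi$ be the $\ell_1$ norm on $\mathbb R^d$, where $d\ge2$. Then*
$$\frac{2^{d-1}-1}{4}\left\lfloor\frac{\log_2 n}{d-1}\right\rfloor\ \le\ Q_\phi(n)\ \le\ O(d\,4^d\log n)+2^{O(d^2\log d)},$$
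*with absolute implied constants. Moreover, $Q_\phi(n)=n-1$ whenever $n\le2^{\lfloor(d-1)^2/4\rfloor}$.*

*Proof.* The upper bound is Theorem 4.5 combined with Lemma 6.1. The lower bound is Lemma 6.3 with $k=2^{d-1}$. For the last statement, start from one tuple in dimension 1 or 2 and apply Lemma 6.2 repeatedly. This gives a star of size $2^{(d-2)+(d-4)+\cdots}=2^{\lfloor(d-1)^2/4\rfloor}$. Apply Lemma 3.4 to $n$ of its tuples. □

## 7 CONCLUSION

We determined which convex distance functions, with an additive penalty for the ordered attributes, allow the exact favorite to be found with logarithmically many questions. They are the polyhedral and the one-dimensional functions. For all others, no strategy saves even one question over a linear scan in the worst case.

For the Manhattan distance, the coefficient of $\log n$ lies between $\Omega(2^d/d)$ and $O(d\,4^d)$. The additive term lies between $2^{\Omega(d^2)}$ and $2^{O(d^2\log d)}$. Closing these gaps is left for future work, as is an algorithm that avoids enumerating all rankings.

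## Appendix A PROOF

**Proof of Lemma 6.1.** Let $g_1,\dots,g_m$ be a star with points $e_1,\dots,e_m$, where $m\ge2$. Write $L_{j,w}(e)=c_{j,w}+w\cdot e$. For $j<i$, fix a slope $\sigma(j,i)$ that is active for $g_j$ at $e_i$.

We construct pivots $j_0<\dots<j_t$, slopes $w_0,\dots,w_t$, and a set $I_t$ of indices larger than $j_t$, such that $\sigma(j_s,i)=w_s$ for all $s\le t$ and $i\in I_t$. We start with $j_0=1$ and its most frequent slope, so that $|I_0|\ge(m-1)/F$.

Let $\delta_s=w_s-w_{s-1}$. At stage $t$, call a slope $w$ *old* if
$$w=w_t+\sum_{s=1}^t\alpha_s\delta_s\quad\text{for some }\alpha_s\in[-\tfrac13,\tfrac13],$$
and *new* otherwise.

*Step 1: if $J\subseteq I_t$ and $\sigma(j,i)$ is old for all $j<i$ in $J$, then $|J|\le F+1$.*

Put $\ell_s=L_{j_s,w_s}$. For $i\in I_t$, the star property gives
$$g_i(e_i)<\ell_0(e_i)<\dots<\ell_t(e_i).$$
Let $H_i=\ell_t(e_i)-\ell_0(e_i)\ge0$. For each old slope $w$, fix coefficients $\alpha_s$ as above and set $\lambda_w=\ell_t+\sum_s\alpha_s(\ell_s-\ell_{s-1})$. This affine function has slope $w$, and
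$$|\lambda_w(e_i)-\ell_t(e_i)|\le H_i/3\qquad\text{for all } i\in I_t.$$

Let $j\in J$ have successor $i$ in $J$, and call $w=\sigma(j,i)$ the *label* of $j$. The difference $\gamma_j=\lambda_w-L_{j,w}$ is a constant. We evaluate it at two points.

- At $e_j$, we have $L_{j,w}(e_j)\le g_j(e_j)<\ell_t(e_j)-H_j$. Hence $\gamma_j>2H_j/3$.
- At $e_i$, we have $L_{j,w}(e_i)=g_j(e_i)>\ell_t(e_i)$. Hence $\gamma_j<H_i/3$.

If $i$ also has a successor, then $\gamma_j<H_i/3\le2H_i/3<\gamma_i$. So the constants strictly increase along $J$.

Suppose that $j<j'$ have the same label $w$. Then $\gamma_j<\gamma_{j'}$ gives $L_{j',w}<L_{j,w}$ everywhere. For the successor $i'$ of $j'$, we get $g_{j'}(e_{i'})=L_{j',w}(e_{i'})<g_j(e_{i'})$, contradicting the star property. The $|J|-1$ labels are therefore distinct.

*Step 2: if $|I_t|\ge4F$, we can continue with a new slope $w_{t+1}$ and $|I_{t+1}|\ge|I_t|/(4F^2)$.*

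Let $\Delta$ be the maximum, over $j\in I_t$, of the number of $i>j$ in $I_t$ for which $\sigma(j,i)$ is new. Repeatedly select the smallest remaining index $j$ and discard all such $i$. This yields a set $J$ as in Step 1 with $|J|\ge|I_t|/(\Delta+1)$. Hence
$$\Delta\ge\frac{|I_t|}{F+1}-1\ge\frac{|I_t|}{4F}.$$
Let $j_{t+1}$ attain $\Delta$, and let $w_{t+1}$ be its most frequent new slope. Let $I_{t+1}$ consist of the indices $i>j_{t+1}$ in $I_t$ with $\sigma(j_{t+1},i)=w_{t+1}$.

*Step 3: the construction stops at some $t=O(d\log(2dN))$.*

Distribute $\delta_1,\delta_2,\dots$ in this order among three bins. Put $\delta_s$ into a bin in which it is not a $\{-1,0,1\}$-combination of the vectors already present. Such a bin exists. Otherwise, averaging the three combinations would show that $w_s$ was old at stage $s-1$.

Within a bin, all subset sums are distinct, because an equality would express the latest vector involved as such a combination of earlier ones. The vectors have integer entries of absolute value at most $2N$. So a bin of size $k$ satisfies $2^k\le(4Nk+1)^d$, which gives $k=O(d\log(2dN))$.

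When the construction stops, $|I_t|<4F$. Therefore $m\le(4F^2)^{t+1}$, as required. □

**Proof of Lemma 6.2.** Write $x_+=\max(x,0)$. Given a number $z_p$ for each tuple and a number $y_e$ for each user, we have
$$(y_e-z_p)_+=\left|\tfrac{y_e}{2}-\tfrac{z_p}{2}\right|-\tfrac{z_p}{2}+\tfrac{y_e}{2}.$$
The second term is a penalty, and the third does not affect the ranking. So one extra unordered attribute lets us add any such *hinge* to $f_e(p)$.

Let the given star have tuples $(a_j,u_j)$, users $e_i$ and values $f_{ij}=a_j+\|e_i-u_j\|_1$. Add a common constant to the penalties so that $f_{ii}>\|e_i\|_1$ for all $i$. Choose $\tau_i>f_{ii}$ with $\tau_i<f_{ij}$ for all $j\ne i$.

Enumerate $\{-1,1\}^d$ as $v_1,\dots,v_{2^d}$ and put $\theta_{t,i}=\tau_i-v_t\cdot e_i>0$. Fix $K$ larger than every $\theta_{t,i}$ and every $2(|a_j|+\|u_j\|_1)$. Let $M$ be large and put $\mu_s=M^{2s-1}$.

The new tuple $(s,j)$ has penalty $\mu_s(Md+a_j)$ and first $d$ coordinates $\mu_s(Mv_s+u_j)$. The new user $(t,i)$ has first $d$ coordinates $\mu_t(Mv_t+e_i)$. With the two extra attributes, we add the hinges
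$$\big(\mu_t\theta_{t,i}-\mu_sK(m+1-j)\big)_+\qquad\text{and}\qquad\big(\mu_sKj-\mu_tKm\big)_+ .$$
We compute the value of tuple $(s,j)$ for user $(t,i)$ as $M\to\infty$.

*Case $s=t$.* Both hinges vanish, and the value is $\mu_t(Md+f_{ij})$.

*Case $s<t$.* In the first $d$ coordinates, user minus tuple has sign vector $v_t$. Only the first hinge is positive. The value is
$$\mu_t(Md+\tau_i)+\mu_s\big[M(d-v_t\cdot v_s)+a_j-v_t\cdot u_j-K(m+1-j)\big].$$
The bracket increases with $j$ by the choice of $K$. Since $2\le d-v_t\cdot v_s\le2d$, the second summand is positive and of order $M^{2s}=o(\mu_t)$. So these tuples appear in lexicographic order, after $(t,i)$ and before every other tuple $(t,j)$.

*Case $s>t$.* The sign vector is $-v_s$, and only the second hinge is positive. The value is
$$\mu_s\big[2Md+a_j+v_s\cdot u_j+Kj\big]-\mu_t\big[Mv_s\cdot v_t+v_s\cdot e_i+Km\big].$$
This increases with $j$ and equals $(2d+o(1))M^{2s}$. So these tuples appear in lexicographic order, after all tuples with $s\le t$.

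Hence user $(t,i)$ ranks tuple $(t,i)$ first and all others lexicographically. The $2^dm$ tuples form a star. □

**Proof of Lemma 6.3.** Write $\phi(x)=\max_j|w_j\cdot x|$, where $\pm w_1,\dots,\pm w_k$ define the facets of the unit ball. Let $v_j$ lie in the relative interior of the facet on which $w_j\cdot x=1$. Then $w\cdot v_j<1$ for every slope $w\ne w_j$.

Put $A_j=M^j$ and $U_j=M^jv_j$. Let $\rho_i$ be the order on $\{1,\dots,k\}$ with $i$ first and the rest increasing. For large $M$, the following hold.

1. At $U_i-U_j$, the only active slope of $\phi$ is $w_i$ if $j<i$, and $-w_j$ if $j>i$.
2. The numbers $A_j-w\cdot U_j=M^j(1-w\cdot v_j)$ are in the order $\rho_i$ if $w=w_i$. They increase with $j$ if $w=-w_i$.
3. The numbers $A_j+\phi(U_i-U_j)$ are in the order $\rho_i$. Indeed, they equal $M^i+M^j(1-w_i\cdot v_j)$ for $j\le i$, and $2M^j-M^iw_j\cdot v_i$ for $j>i$.

Let $h=\lfloor\log_k n\rfloor$ and let $\eta>0$ be small. For each word $y\in\{1,\dots,k\}^h$, create a tuple with
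$$a_y=\sum_{t=1}^h\eta^tA_{y_t},\qquad u_y=\sum_{t=1}^h\eta^tU_{y_t}.$$
The user is $e=u_x$ for a uniformly random word $x$.

Consider a question on $y$ and $y'$ whose longest common prefix $z$ has length $t-1$, with $y_t<y'_t$.

- Suppose that $x$ begins with $z$. Up to $O(\eta^{t+1})$, the difference of the two values is $\eta^t$ times a difference of two numbers in property 3, with $i=x_t$. So $y'$ wins exactly when $x_t=y'_t$. In particular, the favorite is $x$.
- Otherwise, let $s<t$ be the first position with $x_s\ne z_s$. Both $e-u_y$ and $e-u_{y'}$ have the form $\eta^s(U_{x_s}-U_{z_s}+O(\eta))$, so by property 1 they have the same active slope. Up to $O(\eta^{t+1})$, the difference of the two values is then $\eta^t$ times a difference of two numbers in property 2. So $y'$ wins exactly when $x_s=y'_t$ and $y'_t>z_s$.

Now consider the game of guessing the letters of $x$ from left to right. A guess asks whether one position holds one letter, and it is allowed only after all earlier letters have been guessed correctly. Each position costs at least $(k-1)/2$ wrong guesses in expectation.

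Any question can be answered with at most two wrong guesses. Guess $z_1,z_2,\dots$ until a guess is wrong or $z$ is exhausted, and then guess $y'_t$ at the current position. The algorithm's final output is confirmed with no wrong guesses. Hence the algorithm asks at least $h(k-1)/4$ questions in expectation for a random $x$, and therefore also for some fixed user. □
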